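# Minimax and Adaptive Estimation of Multivariate Additive Models with Low Tucker Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multivariate additive models with $p$ predictors and $q$ responses whose $d$-smooth component functions form an array of Tucker rank $(r_1,r_2,r_3)$. Liu, Lian and Huang (2024) bounded the squared error of a spline estimator with $K$ basis functions by $df/n+p^2q^2K^{-2d}$, under an eigenvalue condition that requires $n>pK$. We determine the minimax risk up to constant factors, for all dimensions, ranks and noise levels, and for all sample sizes outside a window $pr/2<n<C_0pr$, where $r=\min(r_1,r_2)$. The risk can fall by a power of $p$ across this window. A single penalized estimator attains the rate without knowing the ranks or the smoothness. The main tool is a lower bound, free of logarithmic factors, for the empirical norm of low-rank additive functions. We also sharpen the bound for the original estimator and treat sparse models.

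**Keywords:** Adaptation; Minimax risk; Random design; Splines; Tucker decomposition.

## 1 Introduction

Additive models allow nonlinear effects while keeping a one-dimensional rate of convergence (Stone, 1985). With $q$ responses, one observes independent, identically distributed pairs $(\mathbf x_i,\mathbf y_i)\in[0,1]^p\times\mathbb R^q$ satisfying

$$y_{il}=\mu_l+\sum_{j=1}^p f_{jl}(x_{ij})+\epsilon_{il},\qquad \int_0^1 f_{jl}=0,\qquad i\le n,\ l\le q. \tag{1}$$

There are $pq$ unknown functions, so further structure is needed when $p$ and $q$ are large.

Liu, Lian and Huang (2024) expand each function in $K$ splines and assume that the $p\times K\times q$ coefficient tensor has Tucker rank $(r_1,r_2,r_3)$. For Hölder smoothness $d>1/2$, their Theorem 1 shows that the rank-constrained least squares estimator satisfies

$$\sum_{j,l}\|\widetilde f_{jl}-f_{jl}\|^2=O_p\big(df/n+p^2q^2K^{-2d}\big), \tag{2}$$

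where $df\asymp r_1r_2r_3+pr_1+Kr_2+qr_3$. The ranks are taken as known, and no lower bound is given for growing dimensions. The theorem also assumes that the full spline Gram matrix is well conditioned. This forces $n>pK$, which is as many observations as a fit without a rank constraint needs.

This paper makes three contributions.

- We find the minimax risk (Theorem 1). It is the sum of a term caused by the noise and a term caused by the finite number of design points. The second term changes abruptly at $n\asymp p\min(r_1,r_2)$. In particular, (2) can be improved by powers of the dimensions.

- We construct an estimator that attains this risk with unknown ranks, smoothness and Hölder radius. It satisfies an oracle inequality for arbitrary additive regression functions (Theorem 2), and it extends to sparse models (Theorem 4).

- We replace the eigenvalue assumption by a proved inequality that remains valid when the Gram matrix is singular (Proposition 1). For the estimator in (2), we reduce $p^2q^2$ to $pq$ and allow $n$ to be much smaller than $pK$ (Theorem 3).

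We use the following notation. The norm $\|\cdot\|$ is the Euclidean or the $L^2[0,1]$ norm. For an array $\mathbf g=(g_{jl})$ of centered functions, $\mathbf g(\mathbf x)\in\mathbb R^q$ has entries $\sum_jg_{jl}(x_j)$, and

$$\|\mathbf g\|^2=\sum_{j,l}\|g_{jl}\|^2=\int\|\mathbf g(\mathbf x)\|^2d\mathbf x,\qquad \|\mathbf g\|_n^2=\min_{\boldsymbol\mu}\frac1n\sum_{i=1}^n\|\boldsymbol\mu+\mathbf g(\mathbf x_i)\|^2 .$$

A *column* is an array $g=(g_1,\dots,g_p)$ of continuous centered functions with $q=1$. Its *rank* is the dimension of the span of $g_1,\dots,g_p$. The *dyadic* integers are $1,2,4,\dots$.

Section 2 defines the estimator, reviews related work and states the main results. Section 3 adds sparsity, and Section 4 concludes. All proofs are in the Appendix.

## 2 Penalized tensor estimation of multivariate additive models

### 2.1 Spline approximation of the components

Fix a spline order $t\ge2$ and a number $d_0\in(1/2,1]$. The smoothness $d$ may be any number in $[d_0,t]$. Let $\lfloor d\rfloor$ be the largest integer strictly below $d$. The Hölder ball $H(d,L)$ consists of the centered functions $u$ with

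$$\|u\|_\infty\le L,\qquad |u^{(\lfloor d\rfloor)}(x)-u^{(\lfloor d\rfloor)}(x')|\le L|x-x'|^{d-\lfloor d\rfloor}.$$

Positive constants $c,C$ depend only on $t$, $d_0$ and the density bounds in (A1) below.

For dyadic $M$, let $\Pi_M$ be the orthogonal projection onto the piecewise polynomials of degree less than $t$ on $M$ equal cells. These projections are nested and preserve integrals. Expansion in Legendre polynomials and Taylor's formula give

$$\|\Pi_Mu\|_\infty\le C\min(\|u\|_\infty,\sqrt M\|u\|),\qquad \|u-\Pi_Mu\|_\infty\le CLM^{-d}\ \text{ for }u\in H(d,L). \tag{3}$$

The centered splines of order $t$ on $M$ equal cells form a space of dimension $K=M+t-2$. There is a linear map $Q_M$ into this space such that, for $u\in H(d,L)$ and dyadic $M,M'$,

$$\|u-Q_Mu\|_\infty\le CLM^{-d},\qquad \|Q_Mu-\Pi_{M'}Q_Mu\|_\infty\le CL{M'}^{-d}. \tag{4}$$

The first bound holds for the quasi-interpolant of Schumaker (2007, Chapter 6) after its integral is subtracted. The left side of the second bound vanishes for $M'\ge M$. For $M'<M$, that bound follows from the first and (3).

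### 2.2 Low-rank arrays and the estimator

Let $\mathcal F=\mathcal F(d,L,r_1,r_2,r_3)$ be the set of arrays with entries in $H(d,L)$ that can be written as

$$f_{jl}(x)=\sum_{\alpha\le r_1}\sum_{\beta\le r_2}\sum_{\gamma\le r_3}S_{\alpha\beta\gamma}A_{j\alpha}u_\beta(x)C_{l\gamma} \tag{5}$$

for some functions $u_\beta$. We assume that $r_1\le p$, $r_3\le q$, and that each rank is at most the product of the other two. Every exact Tucker rank has these properties. Each column of $\mathbf f\in\mathcal F$ has rank at most $r=\min(r_1,r_2)$.

For a large constant $C_0$ and $1\le\rho\le p$, define

$$\kappa_\rho=\begin{cases}n/(C_0\rho),& n\ge C_0p\rho,\\ \max\{1,n/(C_0p)\},& n<C_0p\rho.\end{cases}$$

This number is nonincreasing in $\rho$. It is the resolution up to which the design will be shown to determine a column of rank $\rho$. With $\omega(z)=\max(z^{d_0},z^t)$, we measure the roughness of a column by

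$$\Omega_\rho(g)=\sqrt p\,\max_j\max\Big\{\frac{\|g_j\|_\infty}{\omega(\kappa_\rho)},\ \sup_{M\text{ dyadic}}\frac{\|g_j-\Pi_Mg_j\|_\infty}{\omega(\kappa_\rho/M)}\Big\}. \tag{6}$$

The definition involves neither $d$ nor $L$. Since $\omega(z)\ge z^d$, (3) and (4) imply

$$\Omega_\rho(g)\le C\sqrt p\,L\kappa_\rho^{-d}\quad\text{if every }g_j\text{ lies in }H(d,L)\text{ or in }Q_MH(d,L). \tag{7}$$

A *candidate* is an array $\mathbf g$ of centered splines on a dyadic number $M$ of cells, labelled by $M$ and by upper bounds $\rho_1\le p$, $\rho_2\le K$, $\rho_3\le q$ on the Tucker ranks of its coefficient tensor. Put $\rho=\min(\rho_1,\rho_2)$ and

$$df(\mathbf g)=\rho_1\rho_2\rho_3+p\rho_1+K\rho_2+q\rho_3,\qquad \Omega^2(\mathbf g)=\sum_{l}\Omega^2_\rho(g_{\cdot l}).$$

The zero array is an additional candidate, with $df=0$ and $\rho=1$. For a large constant $\lambda$ and the noise level $\sigma$ of (A2), let $\widehat{\mathbf f}$ solve

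$$\min_{\boldsymbol\mu,\mathbf g}\ \frac1n\sum_{i=1}^n\|\mathbf y_i-\boldsymbol\mu-\mathbf g(\mathbf x_i)\|^2+\mathrm{pen}(\mathbf g),\qquad \mathrm{pen}(\mathbf g)=\frac{\lambda\sigma^2df(\mathbf g)}{n}+\Omega^2(\mathbf g). \tag{8}$$

A minimizer exists: only finitely many labels can compete with zero, and for each label the criterion is continuous and coercive on a closed set.

### 2.3 Relation to earlier work

The model and the Tucker parametrization are due to Liu, Lian and Huang (2024), whose bound (2) is the closest result to ours. He, He and Huang (2022) proposed the matrix version for one response. Foygel et al. (2012) studied nuclear norm penalties for additive models with several responses, and Zhang et al. (2024) used Tucker decompositions in varying-coefficient models. For a low-rank spline model with tensor predictors, Zhou, Wong and He (2020) proved restricted eigenvalue bounds when $n$ exceeds roughly $K^2$ times the number of parameters.

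Without rank constraints, rates for sparse additive models appear in Raskutti, Wainwright and Yu (2012) and Tan and Zhang (2019). For a dense model, Ferrere, Gamboa and Loubes (2026) obtain the rate $pn^{-2d/(2d+1)}$ when $p\log n=o(n^{2d/(2d+1)})$. In fixed dimension, Krieg, Novak and Sonnleitner (2021) study noiseless recovery from random points, and DeVore et al. (2025) give rates that remain sharp as the noise vanishes. Theorem 1 is a result of the latter kind in growing dimension.

The penalty in (8) combines complexity penalization (Barron, Birgé and Massart, 1999) with a norm penalty of the kind used in optimal recovery (Binev et al., 2022). Our design inequality modifies the small-ball method of Mendelson (2015), which does not apply directly because a component may be concentrated on a short interval. Restricted isometry arguments for bounded measurement matrices (Y.-K. Liu, 2011) lose logarithmic factors. We avoid that loss by testing each function against a weight that records its peaks. Treating large values separately is an idea familiar from the Kahn–Szemerédi argument; see Zhou and Zhu (2026) for sparse tensors. The proof also uses the symmetrization technique of Panchenko (2003) and a matrix bound of Bandeira and van Handel (2016).

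### 2.4 Risk bounds

We work under two assumptions.

(A1) The density of $\mathbf x_i$ on $[0,1]^p$ lies between constants $b_0>0$ and $b_1<\infty$ that do not depend on $p$.

(A2) The noise is independent of the predictors, and $E\exp(\boldsymbol\eta^{\mathrm T}\boldsymbol\epsilon_i)\le\exp(\sigma^2\|\boldsymbol\eta\|^2/2)$ for all $\boldsymbol\eta\in\mathbb R^q$, where $\sigma>0$.

These are the density and noise assumptions of Liu, Lian and Huang (2024), with the density bounds read as uniform in $p$. No eigenvalue condition is imposed. The constants $C_0$ and $\lambda$ are fixed in terms of $t,d_0,b_0$.

Write $R^2=pqL^2$ and define

$$df_K=p\min(r_1,Kr_3)+q\min(r_3,Kr_1)+r_1r_3\min(r_2,K)+Kr_2,$$

$$\psi=\max_{K\in\mathbb N}\min\Big\{\frac{\sigma^2df_K}{n},\,R^2K^{-2d}\Big\},\qquad \Delta_a=R^2\min(1,a/n)^{2d}. \tag{9}$$

Let $\mathfrak M$ be the minimax value of $E\|\bar{\mathbf f}-\mathbf f\|^2$ over all estimators $\bar{\mathbf f}$ and all $\mathbf f\in\mathcal F$, for $N(0,\sigma^2\mathbf I_q)$ noise and any given design density satisfying (A1).

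**Theorem 1** *Under (A1) and (A2), for all $n,p,q,L,\sigma$, all ranks and all $d\in[d_0,t]$,*

$$\sup_{\mathbf f\in\mathcal F}E\|\widehat{\mathbf f}-\mathbf f\|^2\le\frac{C\sigma^2}{n}+C\begin{cases}\psi+\Delta_p&\text{for every }n,\\ \psi+\Delta_r&\text{if }n\ge C_0pr,\end{cases}$$

*and*

$$\mathfrak M\ge c\begin{cases}\psi+\Delta_r&\text{for every }n,\\ \psi+\Delta_p&\text{if }n\le pr/2.\end{cases}$$

*Moreover, $\mathfrak M\asymp\psi+\Delta_p$ for $n\le pr/2$, and $\mathfrak M\asymp\psi+\Delta_r$ for $n\ge C_0pr$. In both ranges $\widehat{\mathbf f}$ attains this order if $R^2\ge\sigma^2/n$, and the zero estimator does otherwise.*

**Remark 1** Put $\Lambda(a)=\min\{R^2,R^{2/(2d+1)}(\sigma^2a/n)^{2d/(2d+1)}\}$. Maximizing separately for the four terms of $df_K$ gives

$$\psi\asymp\Lambda(r_2)+\min\Big\{\frac{\sigma^2pr_1}n,\Lambda(pr_3)\Big\}+\min\Big\{\frac{\sigma^2qr_3}n,\Lambda(qr_1)\Big\}+\min\Big\{\frac{\sigma^2r_1r_2r_3}n,\Lambda(r_1r_3)\Big\}.$$

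For bounded ranks, $\sigma=L=1$ and $n\ge C_0pr$, we obtain

$$\mathfrak M\asymp\frac{p+q}n+(pq)^{\frac1{2d+1}}n^{-\frac{2d}{2d+1}}+pq\,n^{-2d}. \tag{10}$$

In comparison, for every $K<n/p$ the bound (2) is at least of order

$$\frac{p+q}n+(pq)^{\frac2{2d+1}}n^{-\frac{2d}{2d+1}}+p^2q^2(p/n)^{2d}.$$

If also $q=p\asymp n$ and $d\ge1$, this is of order $p^4$, whereas (10) is of order one.

**Remark 2** The two bounds need not match for $pr/2<n<C_0pr$, and the risk does change sharply there. In the last example it is of order $p^2$ when $n\le p/2$. When $r\asymp p$, the bounds match for every $n$. For instance, with $q=1$, no rank constraint and $\sigma=L=1$, the classical rate $pn^{-2d/(2d+1)}$ is attainable if and only if $p=O(n^{2d/(2d+1)})$.

The upper bound comes from an oracle inequality, which also covers arrays that are only approximately of low rank.

**Theorem 2** *Under (A1) and (A2), for every array $\mathbf f$ of square-integrable centered functions,*

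$$E\|\widehat{\mathbf f}-\mathbf f\|^2\le C\inf_{\mathbf g\text{ candidate}}\{\|\mathbf g-\mathbf f\|^2+\mathrm{pen}(\mathbf g)\}+C\sigma^2/n .$$

The main step in its proof is the following property of the design.

**Proposition 1** *Assume (A1), and let $C_0$ be large enough. For $T\in[1,\infty]$, let $\mathcal E_T$ be the event that*

$$\|g-g'\|^2\le C\|g-g'\|_n^2+2\Omega_\rho^2(g)+2\Omega_{\rho'}^2(g') \tag{11}$$

*for all $\rho,\rho'\le p$ and all columns $g,g'$ of ranks at most $\rho,\rho'$ that satisfy $\max_j\|g_j-g_j'\|_\infty\le T\|g-g'\|$. This last restriction is void for $T=\infty$. Then, for each $i$,*

$$\Pr(\mathcal E_T^c\mid\mathbf x_i)\le Cn^3\exp\big[-c\max\{n/T^2,\ n^{1/(2t+1)}\}\big].$$

The same tools improve (2) for the estimator $\widetilde{\mathbf f}$ itself. This estimator minimizes the residual sum of squares over arrays of splines with $K$ basis functions, equally spaced knots and ranks at most $(r_1,r_2,r_3)$.

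**Theorem 3** *Assume (A1) and (A2), and suppose that some such array $\mathbf g_0$ satisfies $\max_{j,l}\|g_{0jl}-f_{jl}\|_\infty=O(K^{-d})$. Suppose that either*

*(a) with probability tending to one, $\|u\|_n\ge c\|u\|$ for all columns $u$ of these splines, or*

*(b) $n\ge Cr\{p+K(pK)^{1/(2t-2)}\}$ for a large enough constant $C$.*

*Then $\|\widetilde{\mathbf f}-\mathbf f\|^2=O_p(\sigma^2df/n+pqK^{-2d})$.*

Condition (a) follows from the eigenvalue assumption behind (2). For cubic splines and $K\le p^{5/7}$, condition (b) only asks that $n$ exceed a constant multiple of $rp$.

## 3 Low rank combined with sparsity

Let $\mathcal F_s$ consist of the arrays in $\mathcal F$ with at most $s$ active predictors, where $r_1\le s\le p$. Write $\psi^{(s)}$ and $\Delta_a^{(s)}$ for the quantities (9) with $s$ in place of $p$. Put $\zeta=s\log(ep/s)$ and $\bar s=\min(2s,p)$.

Suppose that $n\ge C_1(\zeta+\log n)$ for a large constant $C_1$. Let $M_*$ be the largest dyadic integer not exceeding $n/\{C_1(\zeta+\log n)\}$, and define

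$$\Theta(g)=M_*^{-1/2}\max_j\|g_j-\Pi_{M_*}g_j\|_\infty .$$

The estimator $\breve{\mathbf f}$ minimizes (8) over candidates built on any $s$ predictors. In the penalty, $p$ is replaced by $s$ in $df$ and by $\bar s$ in $\kappa_\rho$ and $\Omega_\rho$, and the term $\sum_l\Theta^2(g_{\cdot l})$ is added.

**Theorem 4** *Under (A1), (A2) and $n\ge C_1(\zeta+\log n)$,*

$$\sup_{\mathbf f\in\mathcal F_s}E\|\breve{\mathbf f}-\mathbf f\|^2\le C\{\psi^{(s)}+\Delta^{(s)}_a+\sigma^2\zeta/n+qL^2(\zeta/n)^{2d+1}\},$$

*where $a=r$ if $n\ge2C_0sr$ and $a=s$ otherwise. Under Gaussian noise, the minimax risk over $\mathcal F_s$ is at least*

$$c\{\psi^{(s)}+\Delta^{(s)}_{a'}+\min(\sigma^2\zeta/n,\,sqL^2)\},$$

*where $a'=s$ if $n\le sr/2$ and $a'=r$ otherwise.*

**Remark 3** For fixed $\sigma$ and $L$, the last term of the upper bound is dominated by the others if $q$ is bounded or $\zeta\le n^{2d/(2d+1)}$. The bounds then match outside $sr/2<n<2C_0sr$. Theorem 2 of Liu, Lian and Huang (2024) gives a local minimizer with error $df/n+s^2q^2K^{-2d}$ and the correct support, under a minimum signal condition. Theorem 4 concerns a global minimizer and needs no such condition, but it makes no claim about support recovery.

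## 4 Conclusion

A low Tucker rank reduces both the effect of the noise and the number of design points needed to determine the components. We have quantified both gains up to constants and attained them adaptively.

Several questions remain. We have located the transition at $n\asymp pr$ only up to a constant factor. Assumption (A1) permits only weak dependence among the predictors, and our estimator uses $\sigma$. Finally, like (2), our bounds concern the global minimizer of a nonconvex criterion, and we make no claim about computing it in polynomial time.

## Appendix: Proofs

We first prove the theorems using Proposition 1, and then prove the proposition.

**Proof of Theorem 1.** *Upper bound.* We apply Theorem 2. For $\mathbf f\in\mathcal F$, let $\mathbf g=(Q_Mf_{jl})$, labelled by its exact ranks. Since $Q_M$ is linear, $\rho_i\le r_i$. Also $\rho_2\le K$, $\rho_1\le K\rho_3$ and $\rho_3\le K\rho_1$. Hence $df(\mathbf g)\le df_K\le t\,df_M$.

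By (4), (7) and $\kappa_\rho\ge\kappa_r$, and using also the zero candidate, the risk is at most a constant times

$$\min\Big[R^2,\ \min_{M\text{ dyadic}}\{\sigma^2df_M/n+R^2M^{-2d}\}\Big]+R^2\kappa_r^{-2d}+\sigma^2/n .$$

Take the smallest dyadic $M$ with $\sigma^2df_M/n\ge R^2M^{-2d}$. If $M=1$, then $\psi=R^2$. Otherwise $\psi\ge\sigma^2df_{M/2}/n\ge\sigma^2df_M/(2n)$. In both cases the first term is at most $4\psi$. The second term is at most $C\Delta_p$, and at most $C\Delta_r$ if $n\ge C_0pr$.

Finally, $\psi\ge\min(\sigma^2/n,R^2)$, and the zero estimator has risk at most $R^2$. So the term $\sigma^2/n$ can be dropped from the upper bound on $\mathfrak M$.

*Lower bound.* Take $\boldsymbol\mu=0$, and fix integers $K$ and $a_1\le p$, $a_2\le K$, $a_3\le q$. Inside $\{1,\dots,p\}$ choose $a_1$ disjoint groups of size $\lfloor p/a_1\rfloor$, and do likewise for the other two index sets. This gives $N=a_1a_2a_3$ blocks of equal size, covering at least one eighth of the triples $(j,k,l)$.

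For $\boldsymbol\theta\in[-1,1]^N$, let $\theta[j,k,l]$ be the coordinate of the block containing $(j,k,l)$, or zero if there is no such block. Fix a smooth, centered $\varphi\ne0$ with compact support in $(0,1)$, and set

$$f^{\boldsymbol\theta}_{jl}(x)=cLK^{-d}\sum_{k=1}^K\theta[j,k,l]\,\varphi(Kx-k+1).$$

For small $c$ these functions lie in $H(d,L)$. The array has Tucker ranks at most $\min(a_1,a_2a_3)$, $\min(a_2,a_1a_3)$ and $\min(a_3,a_1a_2)$. Moreover, $\|\mathbf f^{\boldsymbol\theta}\|=\tau\|\boldsymbol\theta\|$, where $N\tau^2\asymp R^2K^{-2d}$.

Given the design, this is a Gaussian linear model. Its information matrix $\mathbf J$ satisfies $E\operatorname{tr}\mathbf J\le b_1nN\tau^2/\sigma^2$. Give the coordinates of $\boldsymbol\theta$ independent priors with density $\cos^2(\pi\theta/2)$, whose Fisher information is $\pi^2$. Project any estimator onto the span of the $\mathbf f^{\boldsymbol\theta}$. The matrix van Trees inequality (see Gill and Levit, 1995), applied conditionally on the design, gives

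$$\mathfrak M\ge\tau^2E\operatorname{tr}(\mathbf J+\pi^2\mathbf I)^{-1} \tag{12}$$

whenever the family lies in $\mathcal F$. By Jensen's inequality,

$$\mathfrak M\ge\frac{N\tau^2}{b_1n\tau^2/\sigma^2+\pi^2}\ge c\min\{\sigma^2N/n,\ R^2K^{-2d}\}.$$

For positive integers $u,v,z$, there are positive integers $u'\le u$ and $v'\le v$ with $\min(z,uv)/2\le u'v'\le z$: take $v'=\min(v,z)$ and $u'=\min(u,\lfloor z/v'\rfloor)$. Therefore each of the following choices is possible, and each gives a family in $\mathcal F$:

- $a_1=p$, $a_2\le\min(r_2,K)$, $a_3\le r_3$, with $\min(r_1,Kr_3)/2\le a_2a_3\le r_1$;
- $a_3=q$, $a_2\le\min(r_2,K)$, $a_1\le r_1$, with $\min(r_3,Kr_1)/2\le a_1a_2\le r_3$;
- $(a_1,a_2,a_3)=(r_1,\min(r_2,K),r_3)$;
- $a_2=K$, $a_1\le r_1$, $a_3\le r_3$, with $r_2/2\le a_1a_3\le r_2$.

One of them has $N\ge df_K/8$. Maximizing over $K$ gives $\mathfrak M\ge c\psi$.

If $a_3=1$, all responses have the same mean, so $\mathbf J$ has rank at most $n$. If also $N\ge2n$, then (12) gives

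$$\mathfrak M\ge\tau^2(N-n)/\pi^2\ge cR^2K^{-2d}.$$

The choice $(a_1,a_2,a_3)=(r,K,1)$ with $K=\lceil2n/r\rceil$ yields $\mathfrak M\ge c\Delta_r$. If $n\le pr/2$, then $K=\lceil2n/p\rceil\le r$. In that case $(p,K,1)$ is allowed and yields $\mathfrak M\ge c\Delta_p$. □

The next lemma controls the noise without any condition on the design.

**Lemma 1** *Let $\Phi:\mathbb R^k\to\mathbb R^{nq}$, $k\ge1$, be a fixed polynomial map of degree at most four, and let $\bar{\boldsymbol\epsilon}$ be the stacked noise vector. For $z>0$, with probability at least $1-2e^{-z}$,*

$$\langle\bar{\boldsymbol\epsilon},\Phi(\theta)\rangle\le C\sigma\|\Phi(\theta)\|\sqrt{k+z}\quad\text{for all }\theta .$$

**Proof.** By Warren's (1968) bound, $m\ge k$ polynomials of degree at most four in $k$ variables have at most $(32em/k)^k$ sign patterns. So the half-spaces $\{\xi:\langle\xi,\Phi(\theta)\rangle>0\}$ have VC dimension at most $Ck$. Their $\delta$-covering number in $L^1$ of any probability measure is then at most $(C/\delta)^{Ck}$ (van der Vaart and Wellner, 1996, Theorem 2.6.4).

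Under the standard Gaussian measure, the $L^1$ distance between two such half-spaces is the angle between their normals divided by $\pi$. This is the random hyperplane identity of Goemans and Williamson (1995). Hence the unit vectors $\Phi(\theta)/\|\Phi(\theta)\|$ have Euclidean covering number at most $(C/\delta)^{Ck}$. The tail form of Dudley's bound (Vershynin, 2018, Theorem 8.1.6) completes the proof. □

**Proof of Theorem 2.** Fix a candidate $\mathbf g$ and condition on the design. Let $\langle\cdot,\cdot\rangle_n$ be the centered inner product associated with $\|\cdot\|_n$. For candidates $\mathbf g'$ with a given label, the centered values of $\mathbf g'-\mathbf g$ at the design points are polynomials of degree at most four in $df(\mathbf g')$ parameters.

The sum of $e^{-df}$ over all labels is bounded. So Lemma 1 and a union bound give a random variable $\Xi\ge0$, with conditional mean at most $C$, such that

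$$2\langle\boldsymbol\epsilon,\mathbf g'-\mathbf g\rangle_n\le\tfrac14\|\mathbf g'-\mathbf g\|_n^2+C_2\sigma^2\{df(\mathbf g')+\Xi\}/n\quad\text{for all }\mathbf g'. \tag{13}$$

The definition of the estimator gives

$$\|\widehat{\mathbf f}-\mathbf f\|_n^2+\mathrm{pen}(\widehat{\mathbf f})\le\|\mathbf g-\mathbf f\|_n^2+\mathrm{pen}(\mathbf g)+2\langle\boldsymbol\epsilon,\widehat{\mathbf f}-\mathbf g\rangle_n .$$

Take $\lambda\ge C_2$ and use $\|\widehat{\mathbf f}-\mathbf f\|_n^2\ge\frac12\|\widehat{\mathbf f}-\mathbf g\|_n^2-\|\mathbf g-\mathbf f\|_n^2$. Then

$$\tfrac14\|\widehat{\mathbf f}-\mathbf g\|_n^2+\Omega^2(\widehat{\mathbf f})\le Z:=\frac2n\sum_i\|(\mathbf g-\mathbf f)(\mathbf x_i)\|^2+\mathrm{pen}(\mathbf g)+\frac{C_2\sigma^2\Xi}n. \tag{14}$$

On $\mathcal E_\infty$, summing (11) over the $q$ columns gives $\|\widehat{\mathbf f}-\mathbf g\|^2\le CZ$. On the complement, we use $\|g\|\le\omega(\kappa_\rho)\Omega_\rho(g)\le n^t\Omega_\rho(g)$ to get $\|\widehat{\mathbf f}-\mathbf g\|^2\le Cn^{2t}Z$.

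Proposition 1 gives $n^{2t}\Pr(\mathcal E_\infty^c\mid\mathbf x_i)\le C$ for each $i$. By (A1), $E\|(\mathbf g-\mathbf f)(\mathbf x_i)\|^2\le b_1\|\mathbf g-\mathbf f\|^2$. Taking expectations term by term in $Z$, we obtain

$$E\|\widehat{\mathbf f}-\mathbf g\|^2\le C\{\|\mathbf g-\mathbf f\|^2+\mathrm{pen}(\mathbf g)+\sigma^2/n\}.$$

The triangle inequality finishes the proof. □

**Proof of Theorem 3.** We have $E\|\mathbf g_0-\mathbf f\|_n^2\le b_1\|\mathbf g_0-\mathbf f\|^2=O(pqK^{-2d})$. The argument for (14), with one label and no penalty, gives

$$\|\widetilde{\mathbf f}-\mathbf g_0\|_n^2=O_p(\sigma^2df/n+pqK^{-2d}).$$

This settles case (a).

In case (b), each column $u$ of $\widetilde{\mathbf f}-\mathbf g_0$ has rank at most $\rho=\min(2r,p)$, and $\kappa_\rho=n/(C_0\rho)$. By equivalence of norms for polynomials on each cell, $u_j\in H(t-1,CK^{t-1/2}\|u\|)$. Hence (7) and (b) give

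$$\Omega_\rho^2(u)\le CpK^{2t-1}\kappa_\rho^{-(2t-2)}\|u\|^2\le\|u\|^2/4 .$$

On $\mathcal E_\infty$, (11) with $g=u$ and $g'=0$ now gives $\|u\|^2\le C\|u\|_n^2$, and the result follows. □

**Proof of Theorem 4.** Two candidate columns $g,g'$ involve at most $\bar s$ predictors together. If $\|g-g'\|>\Theta(g)+\Theta(g')$, then (3) gives

$$\max_j\|g_j-g'_j\|_\infty\le C\sqrt{M_*}\|g-g'\|.$$

Apply Proposition 1 with $T=C\sqrt{M_*}$ to each of the at most $e^{2\zeta}$ sets of $\bar s$ predictors. Their marginal densities satisfy (A1). It follows that (11), with $2\Theta^2(g)+2\Theta^2(g')$ added on the right, holds for all candidate columns outside an event of probability at most

$$Cn^3\exp\{2\zeta-cC_1(\zeta+\log n)\}\le Cn^{-2t}.$$

This probability bound also holds conditionally on any one $\mathbf x_i$.

The union bound over supports replaces $\Xi$ by $\Xi+\zeta$ in (13). So the proof of Theorem 2 applies, with remainder $C\sigma^2\zeta/n$. For $\mathbf g=(Q_Mf_{jl})$, (4) gives

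$$\sum_l\Theta^2(g_{\cdot l})\le CqL^2M_*^{-2d-1}\le CqL^2(\zeta/n)^{2d+1}+CqL^2n^{-2d}.$$

The last term is at most $C\Delta_a^{(s)}$. The upper bound now follows as in Theorem 1.

For the lower bound, the construction in Theorem 1, applied to the first $s$ predictors, gives the first two terms. If $p\le Cs$, the third term is at most a constant times $\psi^{(s)}$.

Otherwise there are at least $\max(3,e^{c\zeta})$ vectors $\theta\in\{0,1\}^p$ with $s$ ones and pairwise Hamming distance at least $s/2$ (Massart, 2007, Lemma 4.10). Put $f_{jl}=\delta\theta_j\varphi$, where $sq\delta^2=c'\min(\sigma^2\zeta/n,sqL^2)$. For small $c'$ these arrays lie in $\mathcal F_s$. Their squared distances are at least $csq\delta^2$, and the Kullback–Leibler divergences between the corresponding laws are at most $Cc'\zeta$. Fano's inequality gives the third term. □

The proof of Proposition 1 needs a deviation inequality whose variance term depends on the individual function. The following is a version of the symmetrization inequalities of Panchenko (2003). Here $P_\nu$ is the empirical measure of $\nu$ independent draws $X_i$ from $P$.

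**Lemma 2** *Let $\mathcal G$ be a class of bounded functions, separable in the supremum norm, and put $A=E\sup_{f\in\mathcal G}|(P-P_\nu)f|$. For $z>0$, with probability at least $1-2e^{-z}$,*

$$(P-P_\nu)f\le4A+8\sqrt{z(P_\nu f^2+Pf^2)/\nu}\quad\text{for all }f\in\mathcal G .$$

**Proof.** Let $X'$ be an independent sample with empirical measure $P'_\nu$. Suppose that the inequality fails at $X$ for some $f$. By Markov's inequality, with conditional probability at least $1/2$, both $P'_\nu f^2\le4Pf^2$ and $\sup_{f'}(P-P'_\nu)f'\le4A$. In that case the following two events occur:

(i) $\nu\{(P-P_\nu)f-4A\}>\sqrt{8z}\,[\sum_i\{f(X_i)-f(X_i')\}^2]^{1/2}$ for some $f$;

(ii) $\sup_{f'}(P-P'_\nu)f'\le4A$.

It suffices to bound their joint probability by $e^{-z}$. Exchange $X_i$ and $X_i'$ according to independent signs $\eta_i$, and condition on $(X,X')$. Let $U$ be the set of signs for which the resulting first sample satisfies $\sup_f(P-P_\nu)f\le4A$.

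Event (ii) says that $-\eta\in U$. Event (i) implies that the convex distance

$$D(\eta,U)=\sup_{\|\alpha\|=1}\inf_{\eta'\in U}\sum_i|\alpha_i|1\{\eta_i\ne\eta'_i\}$$

is at least $\sqrt{8z}$; take $\alpha_i$ proportional to $f(X_i)-f(X_i')$. Talagrand's (1995) inequality states that $\Pr(U)\Pr\{D(\eta,U)\ge x\}\le e^{-x^2/4}$. So one of the two events has conditional probability at most $e^{-z}$. □

We use two further facts. First, let $Y$ be a sum of independent $[0,B]$-valued variables, with $EY\le m$. Then $Ee^{Y/B}\le e^{2m/B}$. Hence, for any $k$ such sums,

$$\Pr(Y>2m+Bz)\le e^{-z},\qquad E\max_{i\le k}Y_i\le2m+B\log k. \tag{15}$$

Second, a $p\times M$ matrix $\boldsymbol\Gamma$ with independent $N(0,V_{jk})$ entries satisfies

$$E\|\boldsymbol\Gamma\|_{op}\le C\Big(\max_j\sum_kV_{jk}+\max_k\sum_jV_{jk}+\max_{j,k}V_{jk}\log p\Big)^{1/2}, \tag{16}$$

by Theorem 3.1 of Bandeira and van Handel (2016).

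**Proof of Proposition 1.** If $n<C_0p$, then $\kappa_\rho=1$ and $\|g\|\le\Omega_\rho(g)$, so (11) is trivial. Assume that $n\ge C_0p$, and put $\varepsilon=C_0^{-1/2}$. Until $C_0$ is chosen at the end, no constant depends on it.

*Step 1: Reduction.* By (A1), the law of $\mathbf x_i$ is a mixture that gives weight $b_0$ to the uniform law $P$ on $[0,1]^p$. Discard the observation on which we condition. Outside an event of probability $e^{-cn}$, at least $\nu=\lceil b_0n/4\rceil$ of the others come from $P$. We use only the first $\nu$ of these, relabelled $\mathbf x_1,\dots,\mathbf x_\nu$. Given the mixture labels, they are independent and uniform.

Fix $\rho\ge\rho'$. Let $\mathcal H$ consist of the functions $h=\mu+\sum_jh_j(x_j)$ with $h_j=g_j+g'_j$, where $g,g'$ are columns of ranks at most $\rho,\rho'$, and

$$\Omega_\rho(g)\le1,\qquad\Omega_{\rho'}(g')\le1,\qquad Ph^2=\mu^2+\sum_j\|h_j\|^2=1,\qquad\max_j\|h_j\|_\infty\le T.$$

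Since $\kappa_\rho,\kappa_{\rho'}\le\varepsilon^2n$, every such $h$ satisfies

$$\|h_j-\Pi_Mh_j\|_\infty\le2p^{-1/2}\omega(\varepsilon^2n/M)\quad\text{for all dyadic }M. \tag{17}$$

Taking $M\asymp n^{2t/(2t+1)}$ and using (3) gives $\|h_j\|_\infty\le T_0:=Cn^{t/(2t+1)}$. We may therefore replace $T$ by $\min(T,T_0)$. Put $z_0=\varepsilon^2n/T^2$. We shall prove that

$$\inf_{h\in\mathcal H}P_\nu h^2\ge c\quad\text{with probability at least }1-Cne^{-z_0}. \tag{18}$$

This suffices. Indeed, (11) needs proof only if $\|g-g'\|$ exceeds both $\Omega_\rho(g)$ and $\Omega_{\rho'}(g')$. In that case, for every $\mu$, the function $\mu+g-g'$ divided by its $L^2(P)$ norm belongs to $\mathcal H$. Hence (18) gives $\|g-g'\|_n^2\ge c\|g-g'\|^2$. There are at most $p^2\le n^2$ pairs $(\rho,\rho')$, and $n/T_0^2=cn^{1/(2t+1)}$.

*Step 2: A weight that records the peaks.* For $m\ge4$, let $M_m$ be the smallest dyadic integer that is at least $\varepsilon^2n(\sqrt p\,2^{m-4})^{-1/t}$. By (17), $\|h_j-\Pi_{M_m}h_j\|_\infty\le2^{m-3}$.

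Let $\mathcal I_m$ be the set of pairs $(j,I)$ such that $I$ is one of the $M_m$ cells and $\sup_I|h_j|>2^m$. Put $\pi_m=|\mathcal I_m|/M_m$. On such a cell, the polynomial $\Pi_{M_m}h_j$ has supremum norm above $\frac78 2^m$. By Markov's inequality for polynomials, its modulus is at least half of that norm on a fixed fraction of the cell. There $|h_j|>2^{m-2}$. Consequently

$$\sum_{m\ge4}4^m\pi_m\le C\sum_j\sum_m4^mP(|h_j|>2^{m-2})\le C_3. \tag{19}$$

Fix $m_0\ge4$ with $C_34^{-m_0}<1$, and from now on let $m\ge m_0$. Then $\mathcal I_m$ is empty if $M_m=1$ or $2^m\ge T$.

If $M_m>1$, then $M_m\le C\varepsilon^2n(p4^m)^{-1/(2t)}$. The set $\mathcal I_m$ contains at most $C_34^{-m}M_m$ of the $pM_m$ pairs. So, as $h$ ranges over $\mathcal H$, the logarithm of the number of possible sets $\mathcal I_m$ is at most $C4^{-m}M_m(m+\log p)$. Now use $m+\log p\le C(p4^m)^{1/(4t)}$ and sum a geometric series. The whole sequence $(\mathcal I_{m'})_{m'\ge m}$ takes at most $e^{H_m}$ values, where

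$$H_m=C\varepsilon^2n\,4^{-m}(p4^m)^{-1/(4t)}. \tag{20}$$

Define

$$A_m=\{\mathbf x:x_j\in I\text{ for some }(j,I)\in\mathcal I_m\},\qquad w=1+\sum_{m\ge m_0}2^m1_{A_m}.$$

Then $P(A_m)\le\pi_m$, and $W:=\max(1,\max_j|h_j|)\le2^{m_0}w$.

By (15) and (20), outside an event of probability $Cne^{-z_0}$, we have $P_\nu(A_m)\le2\pi_m+(H_m+z_0)/\nu$ for all $h$ and all $m$ with $2^m<T$. Also $w^2\le C(1+\sum_m4^m1_{A_m})$. So (19) and (20) give

$$P_\nu w^2\le C\quad\text{for all }h\in\mathcal H. \tag{21}$$

*Step 3: The weight detects $h$.* For $k\ge0$, put $h^{[k]}=\mu+\sum_jh_j1\{|h_j|\le2^k\}$. This equals $h$ on $\{W\le2^k\}$. Its summands are independent under $P$, and its variance is at most one. Because the $h_j$ are centered, its mean is at most $1+2^{-k}$ in absolute value. Thus

$$P(h^{[k]})^4\le C+C\sum_jP\big(h_j^41\{|h_j|\le2^k\}\big).$$

Splitting according to the dyadic size of $W$,

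$$P(h^4/W^2)\le4\sum_{k\ge0}4^{-k}P(h^{[k]})^4\le C+C\sum_jPh_j^2\le C.$$

Hölder's inequality gives $1=Ph^2\le\{P(W|h|)\}^{2/3}\{P(h^4/W^2)\}^{1/3}$. Hence

$$P(w|h|)\ge c_1>0. \tag{22}$$

*Step 4: Grouping the levels.* Let $\beta=1+\lfloor(\log_2p)/(8t)\rfloor$ and $m_k=m_0+k\beta$, where $\lfloor\cdot\rfloor$ is the usual integer part. Write

$$w=1+\sum_{k\ge0}v_k,\qquad v_k=\sum_{m_k\le m<m_{k+1}}2^m1_{A_m}.$$

Only the indices $k$ with $2^{m_k}<T$ are needed. As $h$ varies, $v_k$ ranges over a deterministic set $\mathcal V_k$ of at most $\exp(H_{m_k})$ functions. These are bounded by $U_k=\min(2^{m_{k+1}},2T)$. Since $4^\beta\le4p^{1/(4t)}$, (20) gives

$$U_k^2H_{m_k}/n\le C\varepsilon^24^{-k/(4t)},\qquad\sum_kU_k\le4T. \tag{23}$$

For a fixed function $v$ and independent standard normal variables $\gamma_i$, define

$$\mathcal R(v)=E\sup_{h\in\mathcal H}\Big|\frac1\nu\sum_i\gamma_iv(\mathbf x_i)h(\mathbf x_i)\Big|.$$

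Steps 5 and 6 will show that

$$\mathcal R(1)\le C\varepsilon,\qquad\mathcal R(v)\le C\min\{\varepsilon,2^{-k/(4t)}\}\quad\text{for }v\in\mathcal V_k. \tag{24}$$

*Step 5: A matrix bound.* Each $v$ in (24) satisfies $0\le v\le2\bar u$, where

$$\bar u(\mathbf x)^2=\sum_ju_j(x_j)^2,\qquad\sum_j\|u_j\|^2\le C,\qquad\|u_j\|_\infty\le T_0 .$$

For $v=1$, take $u_1=1$ and the other $u_j=0$. For $v\in\mathcal V_k$, let $u_j(x)$ be the largest $2^m$, $m_k\le m<m_{k+1}$, such that $x\in I$ for some $(j,I)\in\mathcal I_m$, and zero if there is none. The norm bound is then (19). By the contraction principle, we may replace $v$ by $2\bar u$ when bounding a Gaussian average.

Fix a dyadic $M$ and a degree below $t$. Let $\phi_1,\dots,\phi_M$ be the $L^2$-normalized Legendre polynomials of that degree on the cells $I_1,\dots,I_M$. Thus $|\phi_b|\le C\sqrt M1_{I_b}$. Put $\bar\phi_b=\phi_b-\int\phi_b$, and define the $p\times M$ matrix

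$$G_{jb}=\frac1\nu\sum_i\gamma_i\bar u(\mathbf x_i)\bar\phi_b(x_{ij}).$$

We claim that

$$E\|\mathbf G\|_F\le C\sqrt{\frac{pM}n},\qquad E\|\mathbf G\|_{op}\le C\sqrt{\frac{p+M}n}\Big\{1+\frac{T_0\log n\,\log(2pM)}{\sqrt n}\Big\}. \tag{25}$$

The Frobenius bound follows from $\sum_b\bar\phi_b^2\le CM$.

For the operator norm, replace $\gamma_i\bar u(\mathbf x_i)$ by $\sum_{j'}\gamma_{ij'}u_{j'}(x_{ij'})$, with independent standard normal $\gamma_{ij'}$. This preserves the law of $\mathbf G$. The terms with $j'=j$ form a matrix whose expected squared Frobenius norm is at most $CM/n$.

The remaining terms equal $4E_J\mathbf G^J$, where $J$ is a uniformly random subset of $\{1,\dots,p\}$ and

$$G^J_{jb}=\frac{1\{j\notin J\}}\nu\sum_ia_i\bar\phi_b(x_{ij}),\qquad a_i=\sum_{j'\in J}\gamma_{ij'}u_{j'}(x_{ij'}).$$

Given $J$ and $\mathbf a$, the variables $x_{ij}$ with $j\notin J$ are independent and uniform. Symmetrization bounds the conditional mean of $\|\mathbf G^J\|_{op}$ by $C/\nu$ times that of $\|\boldsymbol\Gamma\|_{op}$, where

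$$\Gamma_{jb}=1\{j\notin J\}\sum_i\gamma'_{ij}a_i\phi_b(x_{ij})$$

and the $\gamma'_{ij}$ are new standard normal variables. The cells are disjoint. So, given also the design, the entries of $\boldsymbol\Gamma$ are independent Gaussians, with variances $V_{jb}\le CM\sum_ia_i^21\{x_{ij}\in I_b\}$.

Each row sum of these variances is at most $CM\|\mathbf a\|^2$. By (15), given $J$ and $\mathbf a$,

$$E\max_b\sum_jV_{jb}\le C(p\|\mathbf a\|^2+M\|\mathbf a\|_\infty^2\log M),$$

$$E\max_{j,b}V_{jb}\le C\{\|\mathbf a\|^2+M\|\mathbf a\|_\infty^2\log(pM)\}.$$

Thus (16) bounds the conditional mean of $\|\boldsymbol\Gamma\|_{op}$ by

$$C\{\sqrt{p+M}\,\|\mathbf a\|+\sqrt M\,\|\mathbf a\|_\infty\log(2pM)\}.$$

Finally, $E\|\mathbf a\|^2\le Cn$. Given $J$ and the design, $a_i$ is Gaussian with variance at most $\bar u(\mathbf x_i)^2$. By (15), $E\max_i\bar u(\mathbf x_i)^2\le CT_0^2\log n$. Hence $E\|\mathbf a\|_\infty\le CT_0\log n$, which proves (25).

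*Step 6: Proof of (24).* Let $N_\rho$ be the dyadic integer in $[\kappa_\rho,2\kappa_\rho)$, and let $M=2^\ell N_\rho$ with $\ell\ge0$. Let $\mathcal B(\rho,\ell)$ consist of the additive functions of $L^2(P)$ norm at most one whose components are centered, lie in the range of $\Pi_M$, and span at most $2\rho$ dimensions.

Such a function has one coefficient matrix $\mathbf D$ for each of the $t$ Legendre degrees. Each has rank at most $2\rho$ and Frobenius norm at most one. Because the components are centered, their expansions are unchanged when every $\phi_b$ is replaced by $\bar\phi_b$. Moreover,

$$|\langle\mathbf G,\mathbf D\rangle|\le\min(\sqrt{2\rho}\,\|\mathbf G\|_{op},\|\mathbf G\|_F).$$

The term in braces in (25) is at most $C(1+\ell)$, because $p\le n$, $M\le2^{\ell+1}n$ and $T_0/\sqrt n=Cn^{-1/(4t+2)}$. If $n\ge C_0p\rho$, then $p\le M$ and $\rho M\le2^{\ell+1}\varepsilon^2n$, and we use the operator norm. Otherwise $pM\le2^{\ell+1}\varepsilon^2n$, and we use the Frobenius norm. In both cases,

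$$E\sup_{f\in\mathcal B(\rho,\ell)}\Big|\frac1\nu\sum_i\gamma_iv(\mathbf x_i)f(\mathbf x_i)\Big|\le C\varepsilon(1+\ell)2^{\ell/2}. \tag{26}$$

The same holds for $\rho'$. Since $N_\rho\le N_{\rho'}$, each $h\in\mathcal H$ has the uniformly convergent expansion

$$\begin{aligned}h=\mu&+\Pi_{N_\rho}(g+g')+(\Pi_{N_{\rho'}}-\Pi_{N_\rho})g'\\&+\sum_{\ell\ge1}(\Pi_{2^\ell N_\rho}-\Pi_{2^{\ell-1}N_\rho})g+\sum_{\ell\ge1}(\Pi_{2^\ell N_{\rho'}}-\Pi_{2^{\ell-1}N_{\rho'}})g'.\end{aligned}$$

By (6), $\|g-\Pi_{2^\ell N_\rho}g\|\le2^{-\ell d_0}$, and likewise for $g'$ with $N_{\rho'}$. The terms are bounded as follows.

- The constant contributes at most $C/\sqrt n\le C\varepsilon$.
- The second term lies in $\mathcal B(\rho,0)$.
- The third term has norm at most $\|g'-\Pi_{N_\rho}g'\|\le\|g+g'\|+\|g-\Pi_{N_\rho}g\|\le2$, so it lies in $2\mathcal B(\rho',0)$.
- The $\ell$th terms of the two series lie in $2^{-(\ell-1)d_0}\mathcal B(\rho,\ell)$ and $2^{-(\ell-1)d_0}\mathcal B(\rho',\ell)$.

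Since $d_0>1/2$, summing (26) gives $\mathcal R(v)\le C\varepsilon$.

It remains to prove the decay in $k$. Let $v\in\mathcal V_k$ and $z=2^{m_k}<T_0$. By (19), $Pv\le C/z$. Choose a dyadic $M\in[nz^{-1/(2t)},2nz^{-1/(2t)})$, which exists because $T_0\le n$ for large $C_0$.

By (17), $\sum_j\|h_j-\Pi_Mh_j\|_\infty\le2\sqrt{pz}$. Applying the Frobenius bound in (25) to the projected part gives

$$\mathcal R(v)\le C\sqrt{pM/n}+C\sqrt{pz}\,Pv\le C\sqrt p\,z^{-1/(4t)}.$$

Now $z\ge2^{k\beta}$ and $2^\beta\ge\max(2,p^{1/(8t)})$. So for $k\ge16t^2$ the right side is at most $C2^{-(k-16t^2)/(4t)}$. For smaller $k$, the bound $C\varepsilon$ suffices. This proves (24).

*Step 7: Conclusion.* For a fixed $v\ge0$, symmetrization and contraction give

$$E\sup_{h\in\mathcal H}|(P-P_\nu)(v|h|)|\le C\mathcal R(v).$$

Apply Lemma 2 to the class $\{v|h|:h\in\mathcal H\}$. Use $z=z_0$ for $v=1$, and $z=H_{m_k}+z_0$ for each $v\in\mathcal V_k$. The total failure probability is at most $Cne^{-z_0}$. Outside this event, every $h\in\mathcal H$ with $P_\nu h^2\le1$ satisfies

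$$(P-P_\nu)(w|h|)\le C\varepsilon+C\sum_k\Big[\min\{\varepsilon,2^{-k/(4t)}\}+U_k\sqrt{\frac{H_{m_k}+z_0}n}\Big]\le C_4\sqrt\varepsilon,$$

by (23) and (24).

Choose $C_0$ so large that $C_4\sqrt\varepsilon\le c_1/2$. Then (22) gives $P_\nu(w|h|)\ge c_1/2$. By (21) and the Cauchy–Schwarz inequality,

$$P_\nu h^2\ge\frac{\{P_\nu(w|h|)\}^2}{P_\nu w^2}\ge c .$$

Functions with $P_\nu h^2>1$ need no argument. This proves (18), and with it the proposition. □
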